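# Limits of Delay Compensation at Finite Computing Speed for Fully Actuated Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor needs time to run, and this time lengthens the interval it has to predict. We determine what this costs in robustness for fully actuated discrete time plants with Lipschitz constant $L>1$ and constant delay $\tau$. The model is an exact black box, and each of $P$ processors needs $c$ sampling periods to evaluate it once. All other computations are free, and $e^{o(\tau)}$ evaluations may be made in advance. Let $L^{-H}$ be the supremum of the disturbance bounds under which some causal controller keeps all such plants, started at rest, in the unit ball. Instantaneous evaluations give $H=\tau+O(1)$. For fixed $P$ and $c<1$ we prove that $H/\tau\to(1+c/P)/(1-c)$, and a prediction consistent scheme attains this limit. For $c\ge1$ the tolerable disturbance is doubly exponentially small in $\tau$. If the plants have bounded derivatives up to order $r\ge2$, evaluations return those of order below $r$, and $1/c$ is an integer, then the limit is $1/(1-r^{-q-1})$ with $q=P/c$.

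## 1. Introduction

When measurements reach a controller late, a common remedy is to simulate the plant from the last measurement up to the time at which the next input takes effect, see Bemporad (1998) and Grüne et al. (2009). Findeisen et al. (2011, Theorem 3.5) proved that such schemes are robust if they are prediction consistent, i.e. the simulation uses the inputs that are really applied, and if an auxiliary loop without delay is input-to-state stable with respect to disturbances and measurement errors. Their gain is governed by the prediction error over $\tau_\infty+\Delta^\sigma_\infty$ steps. Here $\tau_\infty$ is the longest prediction interval and $\Delta^\sigma_\infty$ is the longest time between two updates of the input sequence.

In that analysis the computational delay is a given quantity. If the model is expensive, however, the computing time grows with the prediction interval, which in turn contains the computing time. Busy processors also increase $\Delta^\sigma_\infty$. A different controller might avoid these losses by reusing old simulations, speculating in parallel, learning from measurements, or steering the plant to where the model has already been evaluated. We ask how much all such devices together can gain.

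We answer this question for fully actuated plants with a black box model and a constant delay $\tau$. Only model evaluations are charged, and subexponentially many are allowed in advance.

For Lipschitz plants and a simulator faster than real time, a suitably scheduled scheme of the above type has the best exponent among all causal controllers. If the simulator is not faster than real time, the tolerable disturbance is doubly exponentially small for every fixed number of processors (Theorem 3.2).

For smooth plants whose model also supplies derivatives, one can do much better. We give a predictor that refreshes stored Taylor expansions at geometrically spaced lags. Its exponent is optimal whenever each processor completes a whole number of evaluations per period (Theorem 3.5). It recovers the tolerance of an infinitely fast computer, up to a constant factor, with about $\log_r\tau$ evaluations per period. Lipschitz plants need nearly $\tau$ (Corollary 3.6).

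Computational delay is well studied in predictive control, see Findeisen and Allgöwer (2004) and Zavala and Biegler (2009). Numerical and learned predictors are analyzed by Karafyllis and Krstic (2012) and Bhan et al. (2024), and Shi et al. (2020) trade integration accuracy against computing time. These works give guarantees for particular controllers. Limits valid for all controllers are known for linear plants with delay and quantization (Nakahira et al., 2015), where computation is free. Obstacles to parallel simulation are known for rational recurrences (Kung, 1976), for quantum dynamics (Chia et al., 2023), and for optimization based evaluation of unstable recursions (Gonzalez et al., 2025). They concern a single simulation, whereas a controller can share work between overlapping predictions and can influence the trajectory. We know of no earlier result that determines the optimal robustness in terms of computing speed.

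Two of our tools are borrowed. Hiding bumps between query points is classical in information-based complexity (Traub et al., 1988), and lower bounds for parallel oracles go back at least to Nemirovski (1994). Refreshing linearizations selectively is the idea behind multi-level iterations (Bock et al., 2007) and fluid relinearization (Kaess et al., 2012).

## 2. Finite Computing Speed: Setting and Compensation Schemes

We study the plants
$$x(n+1)=F(x(n))+u(n)+w(n),\qquad x(0)=0, \tag{1}$$
with state, input and disturbance in Euclidean $\mathbb R^d$. Fix $L>1$. The class $\mathcal F_1$ consists of the $L$-Lipschitz maps with $F(0)=0$. For an integer $r\ge2$, the class $\mathcal F_r$ consists of the $C^r$ maps in $\mathcal F_1$ with $\|D^kF\|\le1$ for $2\le k\le r$. Without delay the feedback $u=-F(x)$ is deadbeat, so prediction is the only difficulty.

**Controllers and their resources:**
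Real time $\theta\ge0$ is measured in sampling periods. The measurement $x(n)$ arrives at time $n+\tau$, where $\tau\in\mathbb N$. An *evaluation* at a point $z$ returns the Taylor polynomial of $F$ at $z$ of degree $r-1$. For $r=1$ this is just $F(z)$.

**Definition 2.1** (Controller). A controller may make $N_0\ge1$ adaptively chosen evaluations in advance. From time $0$ on, an evaluation started at time $\theta$ becomes *available* at time $\theta+c$, and at most $P\ge1$ evaluations may be in progress at once. The input $u(n)$ is chosen at time $n$. Every decision is an arbitrary deterministic function of the measurements and results available when it is taken.

**Definition 2.2** (Effective horizon). A number $A$ is *achievable* if some controller ensures $\|x(n)\|\le1$ for all $n$, all $F\in\mathcal F_r$ and all $w$ with $\|w\|_\infty\le L^{-A}$. The effective horizon $H_r$ is the infimum of the achievable numbers.

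We always have $H_r\ge\tau$. Indeed, for $F(x)=Lx$ the inputs $u(0),\dots,u(\tau)$ do not depend on $w(0)$, which enters $x(\tau+1)$ with the factor $L^\tau$. With instantaneous evaluations, deadbeat feedback from the predicted state gives $\|x(n)\|\le(1+L+\dots+L^\tau)\|w\|_\infty$. Up to a constant, $H_r-\tau$ is therefore the cost of computation.

We now describe three prediction consistent schemes. Throughout, $\bar w$ is a bound on $\|w\|_\infty$.

**Restarted simulation:**
Let $c<1$ and put
$$B=\lceil(\tau+1)/(1-c)\rceil,\qquad \Delta=\lceil cB/P\rceil .$$
For each $s\in\{0,\Delta,2\Delta,\dots\}$ a job starts at time $s+\tau$. From $\tilde x(s)=x(s)$ it computes $\tilde x(t+1)=F(\tilde x(t))+u(t)$ for $s\le t<s+B$, and it chooses $u(s+B-1)$ so that $\tilde x(s+B)=0$. Inputs chosen by no job are zero. This is the scheme of Findeisen et al. (2011) for the feedback $-F$, with $\tau_\infty=B-1$ and $\Delta^\sigma_\infty=\Delta$.

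**Proposition 2.3.** For $c<1$ we have $H_1\le B+\Delta+C$, where $C$ depends only on $L$.

**Proof:** A job lasts $cB\le P\Delta$ periods, so at most $P$ jobs overlap. It ends in time because $s+\tau+cB\le s+B-1$. If job $s$ needs the input chosen by an earlier job $s-i$, it needs it at time $s+\tau+c(B-i)$. That job has ended by then, at time $s-i+\tau+cB$.

Comparing (1) with the prediction, which stays at zero after step $s+B$, gives
$$\|x(n)\|\le\bar wL^{n-s}/(L-1),\qquad s+B\le n<s+B+\Delta .$$
For $n<B$ the same bound holds with $s=0$. ∎

**Tabulation:**
A slow simulator never catches up with the plant. One can still leave the plant uncontrolled while a table of $F$ is built.

**Proposition 2.4.** For fixed $L$, $d$ and $c$ we have $H_1=O(L^{d\tau})$.

**Proof:** Let $h=(L-1)L^{-\tau-2}/2$. Evaluate $F$ on an $h$-net of the ball of radius $2$ with $M=O(L^{d\tau})$ points. Put $n_1=\lceil cM\rceil+\tau$ and $\bar w=\min\{Lh,(L-1)L^{-n_1}\}$. With $u(n)=0$ for $n<n_1$, the state stays in the unit ball up to time $n_1$.

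For $n\ge n_1$, predict from $x(n-\tau)$ using the nearest table entries, and choose $u(n)$ so that $\tilde x(n+1)=0$. While the predictions lie in the ball of radius $2$, each step adds an error of at most $2Lh$. The total error is then at most $2hL^{\tau+2}/(L-1)=1$. By induction the predictions remain in that ball and $\|x(n+1)\|\le1$. ∎

**Stored expansions:**
Let $r\ge2$ and $1/c\in\mathbb N$, so that $q=P/c$ evaluations fit into each period. Define
$$\alpha=\Big\lceil\frac{\tau+1}{r^{q+1}-1}\Big\rceil,\qquad j_i=\alpha(r^i-1)+i-1,\quad 0\le i\le q+1 .$$
Then $j_0=-1$ and $j_{q+1}>\tau$. For each index $t$ the controller stores a polynomial $G_t$. Initially this is the Taylor polynomial at $0$, obtained in advance. At time $n$, with $n_0=\max\{0,n-\tau\}$, the controller proceeds as follows.

(i) It sets $\tilde x_n(n_0)=x(n_0)$ and $\tilde x_n(t+1)=G_t(\tilde x_n(t))+u(t)$ for $n_0\le t\le n$, choosing $u(n)$ so that $\tilde x_n(n+1)=0$.

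(ii) For each $1\le i\le q$ with $t=n-j_i\ge n_0$, it makes an evaluation at $\tilde x_n(t)$. The result replaces $G_t$ at time $n+1$.

**Proposition 2.5.** For $r\ge2$ and $1/c\in\mathbb N$ we have $H_r\le\tau/(1-r^{-q-1})+C$, where $C$ depends only on $L$.

**Proof:** Choose $b_0\ge0$ with $4L^{2-b_0}\le(L-1)^2$. Put $a=\alpha+b_0+1$ and $\bar w=(L-1)L^{-a-\tau}/2$. The numbers $y_i=a+j_i=\alpha r^i+b_0+i$ satisfy $y_{i+1}-ry_i\le1-b_0-i$. We show by induction on $n$, and for fixed $n$ on $t$, that
$$\|x(t)-\tilde x_n(t)\|\le L^{-a-(n-t)},\qquad n_0\le t\le n+1. \tag{2}$$

Suppose that $j_i<n-t\le j_{i+1}$. Then $G_t$ is centered at $\tilde x_{t+j_i}(t)$, which is to be read as $0$ for $i=0$. By the induction hypothesis, this center and $\tilde x_n(t)$ both lie within $L^{-y_i}$ of $x(t)$. The Taylor remainder at $\tilde x_n(t)$ is thus at most $(2L^{-y_i})^r/r!\le2L^{-ry_i}$.

Hence $\eta_t=L^{a+n-t}\|x(t)-\tilde x_n(t)\|$ satisfies $\eta_{n_0}=0$ and
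$$\eta_{t+1}\le\eta_t+L^{a+n-t-1}\big(\bar w+2L^{-ry_i}\big).$$
Summing the geometric series gives
$$\eta_{t+1}\le\frac{L^{a+\tau}\bar w+2\sum_{i=0}^qL^{y_{i+1}-ry_i}}{L-1}\le\frac12+\frac{2L^{2-b_0}}{(L-1)^2}\le1 .$$
This proves (2), and $t=n+1$ gives $\|x(n+1)\|\le1$. Finally, $\tau+\alpha\le\tau/(1-r^{-q-1})+2$. ∎

**Remark 2.6** (General feedback laws). Consider $x(n+1)=f(x(n),u(n))+w(n)$, where the maps $f(\cdot,u)$ obey the derivative bounds of $\mathcal F_r$, and any feedback $u(n)=K(\tilde x_n(n))$. Let $G_t$ expand $f(\cdot,u(t))$, and obtain its first version from one further evaluation at $\tilde x_t(t)$. The same induction gives (2) for $t\le n$. Since $b_0$ can be increased without changing the scheme, the prediction error is at most $2L^\tau\|w\|_\infty/(L-1)$ whenever $\|w\|_\infty\le\bar w$.

We next show that no controller improves on the leading terms in Propositions 2.3 and 2.5.

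## 3. Limits of robustness

The idea is to record, for each state $x(t)$, how close to it the model has been evaluated. For a suitable plant, no controller can evaluate close to $x(t)$ before it has evaluated close to the preceding states. This turns the control problem into a scheduling problem.

It suffices to treat $d=1$, since scalar plants embed as $x\mapsto(F(x_1),0,\dots,0)$. We may assume $c\le1$, because a fast processor can imitate a slow one. Let $\tau$ be large. Fix an achievable integer $A\ge\tau$ and a controller that achieves it, and put $T=A^4$.

*Bounding what the controller can know:*
Given a closed loop trajectory and integers $\kappa,t\ge1$, let $D_t(\theta)$ be the smallest of the following numbers:

- $|z-x(t)|$, where the evaluation at $z$ is available at time $\theta$;
- $\frac12|x(n)-x(t)|$, where $0\le n\le t+\kappa$ and $n\ne t$.

Put $e_t(\theta)=-\log_LD_t(\theta)$. This is a nondecreasing, right continuous step function. It takes values in $[0,\infty]$ because $x(0)=0$ and $|x(t)|\le1$.

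**Lemma 3.1** (Propagation of accuracy). There are an integer $\kappa$ with $1\le\kappa\le C\log(AN_0P/c)$, where $C=C(L,r)$, a map $F\in\mathcal F_r$ and a disturbance with $\|w\|_\infty\le L^{-A}$ such that
$$e_t(\theta+c)\le\kappa+\min\{A,\,re_s(\theta)\}-(t-s) \tag{3}$$
whenever $1\le s<t$, $\;t+\kappa\le\theta<s+\tau+1$ and $\theta\le T$.

**Proof:** *Step 1: a random plant.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has compact support in $(-1,1)$. Let $M\ge1$ bound its first $r$ derivatives. Put $h_k=2^{-k}$, $\bar k=\lceil A\log_2L\rceil+2$ and $\varepsilon=1/(2M\bar kT)$. Define
$$F(x)=\Big(L-\frac1T\Big)x+\varepsilon\sum_{k=1}^{\bar k}\ \sum_{0<|j|\le2^k}\xi_{kj}\,h_k^r\,\varphi(x/h_k-j). \tag{4}$$
Let $w(s)=L^{-A}\xi_s$ for $s\le T$ and $w(s)=0$ afterwards. All variables $\xi$ are independent and uniform on $\{\delta,2\delta,\dots,1\}$, where the integer $1/\delta$ is chosen below.

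At most two bumps of each scale overlap, so the first $r$ derivatives of the second term in (4) are bounded by $1/T$. Thus $F\in\mathcal F_r$ and $F'\ge\lambda:=L-2/T$. Since $T$ is large, there is $\nu=\nu(L)\in(0,1]$ with
$$(1-1/\lambda)\lambda^{m-1}\ge\nu L^m,\qquad 1\le m\le T.$$

*Step 2: one coefficient at a time.* Fix $1\le s<t\le T$. Let $z$ denote either the $i$-th evaluation point, for a fixed $i$, or a state $x(n)$, for a fixed $n\le T$ with $n\ne t$. In the first case let $\theta_z$ be the maximum of $t$ and the starting time of the evaluation. In the second case let $\theta_z=\max\{t,n\}$.

Let $E$ be the event that $z$ exists and $\theta_z<s+\tau+1$. Let $E_{kj}$ be the event that

- $E$ holds and $x(s)/h_k-j\in[-\frac12,\frac12)$, and
- the interval $((j-1)h_k,(j+1)h_k)$ contains none of $x(0),\dots,x(s-1)$ and no point whose evaluation is available at time $\theta_z$.

Suppose that $E_{kj}$ holds, and change $\xi_{kj}$ alone. The measurements received by time $\theta_z$ are among $x(0),\dots,x(s)$. Neither the transitions producing these states nor the available evaluations involve the changed bump. By induction in chronological order, these states and all decisions up to time $\theta_z$ are unchanged. In particular, $E_{kj}$ does not depend on $\xi_{kj}$.

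With these decisions fixed, the derivative $y(n)=\partial x(n)/\partial\xi_{kj}$ vanishes for $n\le s$. Moreover $y(s+1)=\varepsilon h_k^r$, and $y(n+1)\ge\lambda y(n)$ for $s<n\le\theta_z$ because $\varphi\ge0$. The derivative of $z$ is zero for an evaluation point, at most $y(t)/\lambda$ for an earlier state, and at least $\lambda y(t)$ for a later state. So $x(t)-z$ is monotone in $\xi_{kj}$, with slope at least $\nu\varepsilon h_k^rL^{t-s}$ in modulus. At most one admissible value of $\xi_{kj}$ therefore violates
$$|x(t)-z|\ge\tfrac12\delta\nu\,\varepsilon h_k^r\,L^{t-s}. \tag{5}$$
For fixed $k$ the events $E_{kj}$ are disjoint. Hence the probability that one of them holds and (5) fails is at most $\delta$.

The same argument applies to $\xi_s$ on the event $E$. With probability at least $1-\delta$, either $E$ fails or
$$|x(t)-z|\ge\tfrac12\delta\nu\,L^{-A}L^{t-s}. \tag{6}$$

*Step 3: one realization.* At most $N=N_0+P(T/c+1)+T+1$ choices of $z$ cover all states and all evaluations started up to time $T$. Let $1/\delta$ be the least integer above $T^2N(\bar k+1)$. By the union bound, some realization has none of the failures from Step 2. Fix it and put
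$$\kappa=\lceil\log_L(4^{r+1}/(\delta\nu\varepsilon))\rceil ,$$
which has the stated size.

Let $s,t,\theta$ be as in the lemma, and let $z$ be a point or state occurring in $D_t(\theta+c)$. Then $\theta_z\le\theta$, so $E$ and (6) hold. Put $D=D_s(\theta)\le\frac12$. If $D^r>L^{-A}$, choose $k\le\bar k$ with $2h_k\le D<4h_k$, and $j$ with $x(s)/h_k-j\in[-\frac12,\frac12)$. Then $0<|j|\le2^k$, because $2D\le|x(s)|\le1$. All points of the interval in $E_{kj}$ are closer than $D$ to $x(s)$, so $E_{kj}$ and (5) hold. In either case
$$\tfrac12|x(t)-z|\ge L^{t-s-\kappa}\max\{L^{-A},D^r\},$$
which gives (3). ∎

From now on we work with the trajectory from Lemma 3.1.

*Lipschitz plants:*
Restarted simulation loses time in two ways. Each job must catch up with the plant, and different jobs share no work. Both losses are unavoidable.

**Theorem 3.2** (Lipschitz plants). Fix $L$, $d$, $P$ and $c$, and let $\log N_0=o(\tau)$.

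(i) If $c<1$, then
$$\lim_{\tau\to\infty}\frac{H_1}{\tau}=\frac{1+c/P}{1-c}.$$

(ii) If $c\ge1$, there are $k_1,k_2>0$ such that $e^{k_1\tau}\le H_1\le e^{k_2\tau}$ for all large $\tau$.

**Proof:** The upper bounds are Propositions 2.3 and 2.4. For the lower bounds take $A=\lfloor H_1\rfloor+1$ and assume for now that $\kappa\le\tau/2$. Put $b_t(\theta)=t-A+e_t(\theta)$. Roughly, $b_t=\ell$ is the accuracy of a simulation started from $x(\ell)$. We have $b_t\ge t-A$, and (3) becomes
$$b_t(\theta+c)\le\kappa+\min\{s,\,b_s(\theta)\}. \tag{7}$$

*Step 1: an evaluation serves one state.* An *update* is a pair $(t,\theta)$ with $t+\kappa+c<\theta<t+\tau+1$ and $\theta\le T$ such that $b_t$ jumps at $\theta$. It is caused by an evaluation that ends at $\theta$ and whose point satisfies $|z-x(t)|<D_t(\theta-)$.

Suppose one evaluation causes updates for $s<t$, and put $\rho=\frac12|x(t)-x(s)|$. By definition $D_t\le\rho$, and also $D_s\le\rho$ if $t-s\le\kappa$. If $t-s>\kappa$, then (3) at time $t+\kappa$ gives
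$$D_s(\theta-)\le D_s(t+\kappa)\le D_t(t+\kappa+c)\le\rho .$$
So $z$ is closer than $\rho$ to both states, which is impossible. There are thus at most $PT/c$ updates.

*Step 2: accuracy spreads sequentially.* Fix an integer *level* $\ell$ with $1\le\ell\le T-4A$. Put $A'=A+\kappa+1$ and consider the indices $\ell\le t\le\ell+A'$. For $t>\ell$, let $\theta_t$ be the first time in $[t+\kappa+c,\,t+\tau+1)$ at which $b_t>\ell$. We classify the indices as follows.

- If there is no such time, or if $t=\ell$, then $t$ is *late*, and we put $\theta_t=t+\tau+1$.
- An index that is not late is *narrow* if $b_t(\theta_t)\le\ell+\kappa$, and *wide* otherwise.
- A wide index is *early* if $\theta_t=t+\kappa+c$.

The index $\ell+A'$ is early, since $b_t\ge t-A$. If $t$ is wide but not early, then $(t,\theta_t)$ is an update.

If $t$ is wide, then $\theta_t\ge\theta_s+c$ for all $\ell\le s<t$. To see this, let $\theta=\theta_t-c\ge t+\kappa$. The claim is clear if $\theta\ge s+\tau+1$. Otherwise (7) gives $s>\ell$ and $b_s(\theta)>\ell$. Since $\theta\ge s+\kappa+c$, it follows that $\theta_s\le\theta$.

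Let $m(\ell)$ be the number of narrow indices and let $t_0$ be the last late index. Applying the claim to the successive wide indices in $(s,t]$ yields
$$\theta_t\ge\theta_s+c(t-s)-m(\ell)\qquad\text{for } t_0\le s<t,\ t\text{ wide}. \tag{8}$$
Let $t_1$ be the first early index after $t_0$. Then (8) gives
$$(1-c)(t_1-t_0)\ge\tau-\kappa-m(\ell). \tag{9}$$

For a narrow index, the pair $(t,\theta_t)$ is an update or equals $(t,t+\kappa+c)$. Each such pair is narrow for at most $\kappa$ levels. Hence
$$\sum_\ell m(\ell)\le\kappa T(1+P/c). \tag{10}$$

*Step 3: the case $c=1$.* By (9), $m(\ell)\ge\tau/2$ for all levels, of which there are at least $T/2$. So (10) gives $\kappa\ge\tau/(4+4P)$. This also holds in the excluded case $\kappa>\tau/2$. The bound on $\kappa$ in Lemma 3.1 now gives
$$\log(AN_0P)\ge\frac{\tau}{C(4+4P)},$$
which proves (ii).

*Step 4: the case $c<1$.* Here $A=O(\tau)$, so $\kappa=o(\tau)$. Call a level *good* if $m(\ell)\le\bar m:=\sqrt{\kappa\tau}$. By (10) there are $(1-o(1))T$ good levels. Charge to each good level the updates $(t,\theta_t)$ with $t$ wide and $t_0<t<t_1$. By (9), each good level receives at least $B-o(\tau)$ updates.

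Suppose that $(t,\theta)$ is charged to good levels $\ell<\ell'$. For the level $\ell'$, apply (8) from its last late index, which is at least $\ell'$, to $t$. For the level $\ell$, apply (8) from $t$ to $\ell+A'$. This gives
$$\theta\ge\ell'+\tau+1+c(t-\ell')-\bar m,$$
$$\ell+A'+\kappa+c\ge\theta+c(\ell+A'-t)-\bar m .$$
Adding these inequalities, we obtain
$$\ell'-\ell\le A'-\frac{\tau-\kappa-2\bar m}{1-c}.$$
The right hand side is nonnegative by (9). So each update is charged to at most $A-B+o(\tau)$ good levels. Counting the charges in two ways gives
$$(1-o(1))\,T\,(B-o(\tau))\le\frac{PT}{c}\,\big(A-B+o(\tau)\big).$$
Thus $A\ge(1+c/P)B-o(\tau)$, which proves (i). ∎

**Remark 3.3** (Linear gains and unlimited preparation). Suppose a controller guarantees $\|x\|_\infty\le\gamma\|w\|_\infty$ for all $F\in\mathcal F_1$ and all $w$. Then the lower bounds of Theorem 3.2 hold for $\log_L\gamma$ after *any* finite number of advance evaluations. To see this, take $A=\lceil\log_L\gamma\rceil$ and run the preparation on the map $(L-1/T)x$. Choose $\sigma>0$ so that no nonzero point evaluated lies in $[-2\sigma,2\sigma]$. The maps $\sigma F(x/\sigma)$ with $F$ from (4) belong to $\mathcal F_1$ and all give the same answers during the preparation. After rescaling, the proof applies without advance evaluations.

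*Smooth plants:*
For $r\ge2$, each evaluation near a state can multiply the useful accuracy by $r$. We count how many evaluations a state needs. The count is also valid for $r=1$.

Assume $\kappa<\tau$ and put
$$a=A-\tau,\qquad\bar a=a+3\kappa+1,\qquad\pi(t)=e_t(t+\kappa+c),\qquad\mathcal T=\{2\tau,\dots,T-\tau\}.$$
For $t\in\mathcal T$ and integers $\kappa<j\le\tau$ we have
$$\pi(t)\le a+2\kappa,\qquad e_t(t+j)\le a+\kappa+j, \tag{11}$$
$$j\le r\,e_t(t+j)+2\kappa-\pi(t+j-\kappa). \tag{12}$$
These three inequalities follow from (3) with $(s,t,\theta)$ replaced by $(t+\kappa-\tau,\,t,\,t+\kappa)$, by $(t+j-\tau-1,\,t,\,t+j-c)$ and by $(t,\,t+j-\kappa,\,t+j)$, respectively.

For $t\in\mathcal T$ let $U_t$ be the open interval of radius $\varrho=L^{-a-2\kappa}$ around $x(t)$. By (11) these intervals are disjoint, and no evaluation in $U_t$ is available at time $t+\kappa+c$. An evaluation *belongs to* $t$ if its point lies in $U_t$ and it is available at time $t+\tau$.

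**Lemma 3.4** (Evaluations per state). Suppose exactly $k$ evaluations belong to $t\in\mathcal T$. Let $t+l_1\le\dots\le t+l_k$ be their finishing times rounded up to integers. Put $l_{k+1}=\tau+1$ and $y_i=a+\kappa+l_i$. If $0\le p\le\pi(t')$ for all $t\le t'\le t+\tau$, then
$$A\le r^ky_1+(\bar a-p)\sum_{i=0}^{k-1}r^i. \tag{13}$$
Moreover,
$$A\le\bar a\sum_{i=0}^{k+1}r^i. \tag{14}$$

**Proof:** Let $1\le i\le k$ and $l_{i+1}>l_i$. Since $D_t(t+l_i)<\varrho$, only evaluations in $U_t$ can lower $D_t$ further. Hence $e_t(t+l_{i+1}-1)=e_t(t+l_i)\le y_i$ by (11), and (12) gives
$$y_{i+1}\le ry_i+\bar a-p .$$
This also holds if $l_{i+1}=l_i$, because $p\le\bar a$. As $y_{k+1}\ge A$, we obtain (13).

If $l_1=\kappa+1$, then $y_1\le\bar a$. Otherwise $D_t(t+l_1-1)\ge\varrho$, and (12) gives $y_1\le r\bar a+\bar a$. Now (13) with $p=0$ yields (14). ∎

**Theorem 3.5** (Smooth plants). Let $r\ge2$, $1/c\in\mathbb N$ and $q=P/c$. There are $C$ and $\tau_0$, depending only on $L$ and $r$, such that for $\tau\ge\tau_0$
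$$\frac{\tau}{1-r^{-q-1}}-C\log(\tau qN_0)\ \le\ H_r\ \le\ \frac{\tau}{1-r^{-q-1}}+C .$$

**Proof:** The upper bound is Proposition 2.5. Take $A=\lfloor H_r\rfloor+1=O(\tau)$. It suffices to prove
$$A\le(\bar a+1)\,r^{q+1}, \tag{15}$$
since this is equivalent to $A(1-r^{-q-1})\ge\tau-3\kappa-2$. Suppose that (15) fails. Then $\bar a<A$, $\kappa<\tau$ and $q\le\log_2A$. Below we use that $\sum_{i=0}^qr^i\le r^{q+1}$ for $r\ge2$.

*Step 1: almost no evaluation is spare.* By (14), at least $q$ evaluations belong to each $t\in\mathcal T$. Mark $q$ of them for each $t$. At most $qT$ evaluations end in $(0,T]$, so at most $3q\tau$ of these are unmarked. Since $T=A^4$ and $A$ is large, $[2\tau,T-\tau]$ contains a closed interval $J$ of length $2A^2$, with integer endpoints, in which only marked evaluations end.

*Step 2: without spare evaluations the accuracy decays.* Let $[t,t+2\tau]\subset J$ and put $p=\min\{\pi(t'):t\le t'\le t+2\tau\}$. We show that $p<\pi(t)-1$.

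Let $\theta$ be the first time after $t+\kappa+c$ at which $D_t$ drops. Some evaluation belongs to $t$, so $\theta\le t+\tau$. An evaluation causing this drop is marked, and so it belongs to some $t'\in\mathcal T$. Let $z$ be its point. If $t'<t$, then $|z-x(t')|<\varrho\le\frac12|x(t)-x(t')|$. This implies $|z-x(t)|>\frac12|x(t)-x(t')|\ge D_t(\theta-)$, a contradiction. Hence $t\le t'<\theta$.

All evaluations belonging to $t'$ end in $J$, so there are exactly $q$ of them. Put $j=\lceil\theta\rceil-t$. In Lemma 3.4 for the index $t'$ we then have $l_1\le j$. Moreover,
$$j\le r\pi(t)+2\kappa+1-p .$$
For $j=\kappa+1$ this holds because $p\le\pi(t)$. For larger $j$ it follows from (12), since $e_t(t+j-1)=\pi(t)$. Thus $y_1\le r\pi(t)+\bar a-p$, and (13) for $t'$ gives
$$A\le r^{q+1}\big(\pi(t)+\bar a-p\big).$$
As (15) fails, we conclude that $p<\pi(t)-1$.

*Step 3: iteration.* Start at the left endpoint of $J$, where $\pi\le\bar a<A$. Each application of Step 2 advances the index by at most $2\tau\le2A$ and lowers $\pi$ by more than $1$. After $A$ applications $\pi$ is negative, which is impossible. ∎

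These estimates also tell how fast a single processor must be for its speed to cost only a constant factor in the tolerable disturbance.

**Corollary 3.6** (Required speed). Let $P=1$, and let $N_0$ be bounded by a polynomial in $\tau$. Fix a sufficiently large constant $C_0$. Let $q_r$ be the least integer $q$ for which $c=1/q$ gives $H_r\le\tau+C_0$. Then, for some $k_0>0$ and all large $\tau$,
$$k_0\frac{\tau}{\log\tau}\le q_1\le\tau,\qquad\quad q_r=\log_r\tau+O(\log\log\tau)\quad(r\ge2).$$

**Proof:** The upper bounds follow from Proposition 2.3 with $q=\tau$ and Proposition 2.5 with $q=\lceil\log_r\tau\rceil$. For $r\ge2$, Theorem 3.5 forces $\tau/(r^{q_r+1}-1)=O(\log\tau)$. For $r=1$ and $A=\lfloor H_1\rfloor+1$ we have $\bar a=O(\log\tau)$. Since $|\mathcal T|\ge T/2$, at most $2q_1$ evaluations belong to some $t\in\mathcal T$. Then (14) gives $\tau\le\bar a(2q_1+2)$. ∎

## 4. Example

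The following table lists the limit of $H_r/\tau$ for several machines.

| $P$ | $c$ | evaluations per period | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|---|
| 1 | 1 | 1 | $\infty$ | 4/3 | 9/8 |
| 1 | 1/2 | 2 | 3 | 8/7 | 27/26 |
| 1 | 1/4 | 4 | 5/3 | 32/31 | 243/242 |
| 2 | 1/2 | 4 | 5/2 | 32/31 | 243/242 |
| 4 | 1 | 4 | $\infty$ | 32/31 | 243/242 |

The last three machines have the same throughput. For smooth plants they have the same exponent, while for Lipschitz plants the speed of the individual processor is decisive.

For a finite instance take $L=2$, $\tau=29$, $P=1$ and $c=1/3$. Prediction with instantaneous evaluations tolerates $\bar w=2^{-30}$. Restarted simulation has $B=45$ and $\Delta=15$, and it tolerates $\bar w=2^{-59}$. This is sharp for that scheme even on the linear plant $F(x)=2x$, where its gain is $2^{59}-1$. For $r=2$, the scheme with stored expansions has $\alpha=2$ and relinearizes at the lags $2$, $7$ and $16$. With $b_0=4$ it tolerates $\bar w=2^{-37}$ on all of $\mathcal F_2$.

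## 5. Conclusions

For fully actuated plants with a black box model and subexponentially many advance evaluations, we have determined how the speed of model evaluation limits delay compensation. On Lipschitz plants, restarted prediction consistent simulation has the optimal exponent if the simulator is faster than real time. Otherwise every controller with a fixed number of processors is doubly exponentially sensitive. On smooth plants with derivative information, stored expansions give the optimal exponent when $1/c$ is an integer, and logarithmically many evaluations per period suffice for the best tolerance up to a constant factor.

The lower bounds remain valid for larger plant classes and for networks with further delays or losses. They concern the largest excursion of the state, and they do not exclude that a controller which keeps tabulating the model does better in the long run. The scheme with stored expansions still performs $O(\tau)$ polynomial evaluations per period, so its saving matters when the model is the dominant cost. We have not determined the exact exponent for smooth plants when $1/c$ is not an integer, nor the best constants in Theorem 3.2(ii).
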